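# A Sharp Threshold for Partial-Synchronous Log-Linear Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial-synchronous binary log-linear learning, each player wakes up independently with a revision probability $p$. The algorithm is known to select potential maximizers when utilities are separable. We determine how large $p$ can be if it is to perform well in all potential games with utilities in $[0,1]$. For $N$ players with two actions and temperature $\tau=o(1/\ln N)$, the threshold is $\tau\ln(1+pe^{1/\tau})=2^{-N+o(N)}$. When $1/\tau$ is subexponential in $N$, this reads $p=e^{-1/\tau}2^{-N+o(N)}$. Below the threshold, every game retains the long-run guarantee of asynchronous learning. Above it, we construct games in which the long-run potential is an arbitrarily small fraction of its maximum, even when simultaneous revisions are exponentially rarer than mistakes. The same threshold holds for ordinary log-linear learning with independent revisions.

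## 1. Introduction

Potential games (Monderer and Shapley, 1996) are a standard model for decentralized multi-agent systems. The designer encodes a global objective in the potential function and then needs a learning rule that leads the agents to its maximizers. Log-Linear Learning (LLL) does so at low temperature (Blume, 1993), and Binary LLL (BLLL) does so even when action sets are constrained (Marden and Shamma, 2012). Both require the players to revise one at a time.

Partial-Synchronous BLLL (P-SBLLL) was proposed in (Hasanbeig and Pavel, 2018) to remove this requirement and to gain speed from parallel revisions. Its selection guarantee is established there for separable utilities, and for other utilities under additional homogeneity and monotonicity assumptions. We ask how much synchrony is possible with no such assumption.

For LLL with independent revisions, the two extremes are known. A constant revision probability can select the wrong states (Alós-Ferrer and Netzer, 2010), and these can be very inefficient (Penna, 2015). In a fixed game, the revision probability $e^{-m/\tau}$ restores the correct selection as $\tau\to0$ if $m$ is sufficiently large (Marden and Shamma, 2012). General perturbation bounds do not locate the transition. The multiplicative bound of (Candogan et al., 2013) compares chains with the same feasible transitions, whereas synchrony creates new ones. The additive bound of (Maddux et al., 2024) has a constant that grows with the reciprocal of the smallest stationary probability.

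One might expect it to suffice that collisions, i.e. simultaneous revisions, be rarer than mistakes by a factor polynomial in $N$. Indeed, a related parallel sampler with pairwise interactions at high temperature tolerates an update density of $o(N^{-1/2})$ (Dai Pra et al., 2012). We show that in general the factor must be exponential. Write
$$\kappa=\tau\ln\big(1+pe^{1/\tau}\big).$$
Our contributions are the following:

- In every potential game with utilities in $[0,1]$ and action space $\mathcal A$, P-SBLLL with $p\le1/2$ has the stationary distribution of BLLL for a potential altered by at most $32N|\mathcal A|\kappa$ (Theorem 3). Constrained action sets are allowed, and the theorem extends to action-dependent revision probabilities.
- Our main result is that the factor $|\mathcal A|$ is essentially necessary (Theorem 11). Let $N$ be large, $\tau\le c(\varepsilon)/\ln N$ and $\kappa\ge2^{-(1-\varepsilon)N}$. Then in a two-action game with $\Phi\ge0$ and $\max\Phi=\Omega(N)$, the stationary expected potential is at most $\varepsilon\max\Phi$.
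- Consequently, the critical exponent for $p=e^{-m/\tau}$ over all such games is exactly $m=1$. Moreover, when $\ln N\ll1/\tau\le2^{o(N)}$, a common revision probability that works for all games leaves exponentially many idle iterations between revisions (Section 5).

The temperature range in the main result is the one relevant to equilibrium selection. Even for $u^i(\alpha)=\alpha^i\in\{0,1\}$, BLLL needs $\tau=O(1/\ln N)$ to occupy the maximizer half of the time.

## 2. Background

Consider players $\mathcal I=\{1,\dots,N\}$ with finite action sets $\mathcal A^i$, action space $\mathcal A=\prod_i\mathcal A^i$ and utilities $u^i:\mathcal A\to[0,1]$. We write $\beta=1/\tau$, and $d$ denotes Hamming distance.

### 2.1 Potential Games

A function $\Phi:\mathcal A\to\mathbb R$ is a *potential* for the game if $\Phi(x)-\Phi(y)=u^i(x)-u^i(y)$ whenever $x$ and $y$ differ only in player $i$'s action. Since utilities lie in $[0,1]$,
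$$|\Phi(x)-\Phi(y)|\le d(x,y).\tag{1}$$
A player using action $a$ may try only the actions in a nonempty set $\mathcal A^i_c(a)$. We make the usual two assumptions.

**Assumption 1** *Every action of a player can be reached from every other through a sequence of permitted trials.*

**Assumption 2** *$b\in\mathcal A_c^i(a)$ if and only if $a\in\mathcal A_c^i(b)$.*

In a *two-action game*, $\mathcal A^i=\mathcal A^i_c(a)=\{0,1\}$.

### 2.2 Learning in Games

At a profile $\alpha$, one iteration of P-SBLLL proceeds as follows. Each player $i$ wakes up independently with probability $rp^i(\alpha^i)\in(0,1)$. Each awake player draws a trial action $\alpha_T^i$ uniformly from $\mathcal A_c^i(\alpha^i)$, and sleeping players have $\alpha^i_T=\alpha^i$. Each awake player then accepts its trial action independently with probability
$$\frac{e^{\beta u^i(\alpha_T)}}{e^{\beta u^i(\alpha)}+e^{\beta u^i(\alpha_T)}}.\tag{2}$$
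We use the exact transition probabilities of this process, including the steps in which only some awake players accept. The chain is irreducible, and $\pi$ denotes its stationary distribution.

In the *unilateral version*, $u^i(\alpha_T)$ in (2) is replaced by $u^i(\alpha_T^i,\alpha^{-i})$. In a two-action game with $rp^i\equiv p$, this version is LLL with independent revision probability $p/2$. **Every result below holds for both versions.**

In BLLL, exactly one uniformly chosen player wakes up. Define
$$w(\alpha)=e^{\beta\Phi(\alpha)}\prod_i\frac{|\mathcal A_c^i(\alpha^i)|}{rp^i(\alpha^i)},\qquad \mu(\alpha)=\frac{w(\alpha)}{\sum_xw(x)}.$$
When revision probabilities do not depend on actions, detailed balance shows that $\mu$ is the stationary distribution of BLLL.

### 2.3 Markov Chains

We use three standard facts. Let $(X_n)$ be a finite irreducible chain with kernel $P$ and stationary distribution $\pi$.

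*Tree theorem* (Anantharam and Tsoucas, 1989). The probability $\pi(\alpha)$ is proportional to the sum of $\prod_{(x,y)\in\mathcal T}P(x,y)$ over the spanning trees $\mathcal T$ directed towards $\alpha$.

*Kirchhoff's theorem.* For symmetric weights $C\geq0$, let $Z(C)$ be the sum of $\prod_{\{x,y\}\in\mathcal T}C(x,y)$ over undirected spanning trees. Then $Z(C)$ is the determinant of the quadratic form $\mathcal E_C(f)=\sum_{\{x,y\}}C(x,y)(f(x)-f(y))^2$ on the functions that vanish at one fixed state.

*Induced chain* (Aldous and Fill, 2002). Let $O$ be a nonempty set of states and $T=\min\{n\ge1:X_n\in O\}$. The chain observed only in $O$ has stationary distribution $\pi(\cdot\mid O)$, and for every function $f$,
$$\mathbb E_\pi f=\sum_{o\in O}\pi(o)\,\mathbb E_o\sum_{n<T}f(X_n).\tag{3}$$

## 3. P-SBLLL with Rare Revisions

In this section all revision probabilities are at most $p\le1/2$. We compare each collision with a path of single revisions, following the path method of (Diaconis and Saloff-Coste, 1993), and then pass from quadratic forms to trees.

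A *move* is a tuple $(\alpha,S,\alpha_T,J)$, where $S$ is the set of awake players and $J\subseteq S$ is the set of those who accept. Its *flow* is $w(\alpha)$ times its probability. Its *path* starts at $\alpha$ and lets the players in $J$ adopt their trial actions one at a time, in increasing order. Let $\Pr(J)$ denote the probability of $J$ given $(\alpha,S,\alpha_T)$.

**Lemma 1** *If $|S|=k\ge2$, then every profile $x$ on the path satisfies $e^{\beta\Phi(\alpha)}\Pr(J)\le e^{\beta(k-1)}e^{\beta\Phi(x)}$.*

**Proof:** If $d(\alpha,x)<k$, use (1). Otherwise $J=S$ and $x=\alpha_T$. In the unilateral version, the left side is at most $e^{\beta\Phi(\alpha_T^i,\alpha^{-i})}$ for any $i\in S$, and (1) applies again.

For rule (2), put $\ell_i=u^i(\alpha)-u^i(\alpha_T)$ and take distinct $i,j\in S$. Switch the players of $S$ one at a time, with $i$ first and $j$ last. Summing their utility changes gives
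$$\Phi(\alpha)-\Phi(\alpha_T)\le k-1+u^i(\alpha)-u^j(\alpha_T).$$
Exchanging $i$ and $j$ and averaging gives the bound $k-1+(\ell_i+\ell_j)/2$. Since $\Pr(J)\le e^{-\beta\max\{\ell_i,\ell_j\}}$, the claim follows. $\square$

With $\lambda^i(a)=|\mathcal A_c^i(a)|(1-rp^i(a))/rp^i(a)$, the flow of a move equals
$$e^{\beta\Phi(\alpha)}\Pr(J)\prod_{i\notin S}\lambda^i(\alpha^i).\tag{4}$$
For $x\ne y$, write $w(x)P(x,y)=C(x,y)+F(x,y)$, where $C$ collects the moves with $|S|=1$ and $F$ collects the rest. If $y$ results from a permitted trial of player $j$, then
$$C(x,y)=\frac{e^{\beta\Phi(x)}e^{\beta\Phi(y)}}{e^{\beta\Phi(x)}+e^{\beta\Phi(y)}}\prod_{i\ne j}\lambda^i(x^i),\tag{5}$$
and otherwise $C(x,y)=0$. By Assumption 2, $C$ is symmetric. Put $\bar C(x,y)=C(x,y)+F(x,y)+F(y,x)$.

**Lemma 2** *$\mathcal E_{\bar C}\le(1+32pe^\beta)^N\,\mathcal E_C$.*

**Proof:** The difference $\mathcal E_{\bar C}(f)-\mathcal E_C(f)$ is the sum, over moves with $k=|S|\geq 2$, of the flow times the squared change of $f$. By Cauchy–Schwarz, that squared change is at most $k$ times the sum of the squared changes along the path.

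Fix a directed edge $x\to y$ on which player $j$ switches, and fix $S$ and $J$ containing $j$. By (4), (5) and Lemma 1, a move with these sets whose path uses the edge has flow at most
$$2e^{\beta(k-1)}C(x,y)\Big/\prod_{i\in S\setminus\{j\}}\lambda^i(x^i).$$
For each $i\in S\setminus\{j\}$, a specified one of $\alpha^i,\alpha^i_T$ equals $x^i$, and the other lies in $\mathcal A_c^i(x^i)$. Hence there are at most $\prod_{i\in S\setminus\{j\}}|\mathcal A^i_c(x^i)|$ such moves. Moreover $|\mathcal A^i_c(a)|/\lambda^i(a)\le2p$.

Sum over $S$, $J$ and the two directions of the edge. The coefficient of $C(x,y)(f(x)-f(y))^2$ is at most
$$\sum_{k\ge2}4k\binom{N-1}{k-1}(4pe^\beta)^{k-1}\le(1+32pe^\beta)^{N-1}-1,$$
because $4k\le8^{k-1}$. $\square$

**Theorem 3** *Under Assumptions 1 and 2, if all revision probabilities are at most $p\le1/2$, then every profile $\alpha$ satisfies*
$$\Big|\ln\frac{\pi(\alpha)}{\mu(\alpha)}\Big|\le N|\mathcal A|\ln(1+32pe^{1/\tau})\le\frac{32N|\mathcal A|\kappa}{\tau}.$$

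**Proof:** By the tree theorem, $\pi(\alpha)/w(\alpha)$ is proportional to $Z_\alpha=\sum_{\mathcal T}\prod_{(x,y)\in\mathcal T}w(x)P(x,y)$, where $\mathcal T$ ranges over the trees directed towards $\alpha$. Thus $\pi(\alpha)/\mu(\alpha)=Z_\alpha/\sum_x\mu(x)Z_x$.

Each factor $w(x)P(x,y)$ lies between $C(x,y)$ and $\bar C(x,y)$, so $Z(C)\le Z_\alpha\le Z(\bar C)$ for all $\alpha$. The determinant is monotone on positive definite forms. Kirchhoff's theorem and Lemma 2 therefore give $Z(\bar C)\le(1+32pe^\beta)^{N|\mathcal A|}Z(C)$. This proves the first inequality, and the second follows from Bernoulli's inequality. $\square$

## 4. The Collision Ratchet

We now show that an error of order $\kappa$ can accumulate exponentially many times. The potential will have a long chain of wells that descends very gently. Two colliding players can leave a well in the forward direction without a mistake, but not in the backward direction. This is a ratchet in the sense of (Reimann, 2002), with synchrony as its power source. The main difficulty is that its bias is exponentially small, so the much larger effect of ordinary mistakes has to be cancelled exactly.

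Throughout this section, $\varepsilon\in(0,1/2)$ is fixed, $N$ is large in terms of $\varepsilon$, games have two actions, and $rp^i\equiv p$. We write $x\oplus i$ for $x$ with player $i$'s action switched, and set
$$q=p/2,\qquad\gamma=\varepsilon/20,\qquad\eta=e^{-\gamma\beta}.$$

### 4.1 Game Formulation

We need a long path whose distant portions stay far apart. Such paths are classical in coding theory (Singleton, 1966; Preparata and Nievergelt, 1974), and induced paths give convergence-time lower bounds for potential games in (Anagnostides et al., 2026). We include a construction for completeness.

**Lemma 4** *There is $\delta=\delta(\varepsilon)>0$ such that, with $D=\lceil\delta N\rceil$ and $L=\lceil2^{(1-\varepsilon/2)N}\rceil$, the cube $\{0,1\}^N$ contains a path $z_0,\dots,z_{4L}$ with $d(z_j,z_k)\ge\min\{|j-k|,D\}$ for all $j,k$.*

**Proof:** Choose $\delta$ so that balls of radius $D+1$ have at most $2^{\varepsilon N/15}$ points. Let $l=\lceil2\varepsilon N/15\rceil$ and $N'=N-3l$. Greedily choose at least $2^{\varepsilon N/15}$ words in $\{0,1\}^l$ at mutual distance at least $D$, and call them tags. Greedily assign a tag $\sigma(y)$ to each $y\in\{0,1\}^{N'}$ so that distinct words within distance $D+1$ receive distinct tags.

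Let $y_1,y_2,\dots$ be a Hamiltonian path of $\{0,1\}^{N'}$. Our path visits the points $(y_r,\sigma(y_r),\sigma(y_r),\sigma(y_r))$ in order. Between consecutive such points it first updates the data part, and then rewrites the three tag registers in a fixed order, each along a shortest path. Its length is at least $2^{N'}-1\ge4L$.

Take two points of this path. At each of them at most one register is partly rewritten, so some register is complete at both. Suppose it was last set to $\sigma(y_r)$ at the first point and to $\sigma(y_{r'})$ at the second. The two data parts are within distance one of $y_r$ and $y_{r'}$, respectively. If $r\ne r'$, then either the tags differ or $d(y_r,y_{r'})\ge D+2$, so the points are at distance at least $D$. If $r=r'$, then no coordinate switches twice between the points, so their distance equals the number of steps between them. $\square$

Set
$$\Delta=D/4,\qquad R=\lfloor\varepsilon\Delta/2\rfloor,\qquad s=\Delta/L,\qquad V_t=R+s(L-t).$$
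The slope $s$ is exponentially small in $N$. The *centers* are $o_t=z_{4t}$ for $0\le t\le L$. For $t<L$, let $I_t$ be the set of four players who switch between $o_t$ and $o_{t+1}$, and let $a_t,b_t$ be the first two of them. By Lemma 4, $I_t$ and $I_{t+1}$ are disjoint. The *wells* are
$$W_t=\{o_t,\ o_t\oplus a_t,\ o_t\oplus b_t\}\quad(t<L),\qquad W_L=\{o_L\}.$$
The *ratchet game* is defined by
$$\Phi(x)=\max\Big\{0,\ \max_t\big(V_t-d(x,W_t)\big)\Big\},\qquad u^i(x)=\max\{0,\ \Phi(x)-\Phi(x\oplus i)\}.\tag{6}$$
One switch changes $\Phi$ by at most one, so the utilities lie in $[0,1]$. The function $\Phi$ is a potential for them, and $\max\Phi=R+\Delta$.

Call $\rho(x)=\min_td(x,W_t)$ the *depth* of $x$, and let $B_t=\{x:d(x,W_t)=1\}$. For $1\le t\le L$, let $U_t$ consist of $B_0,\dots,B_{t-1}$ and the profiles of $B_t$ that differ from $o_t$ somewhere on $I_{t-1}$.

**Lemma 5**

*(a) Consecutive wells are at distance at least 3, and other pairs of wells are at distance at least 6.*

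*(b) If $\rho(x)\le R$ and $W_t$ is a nearest well, then $V_t-\rho(x)\le\Phi(x)\le V_t-\rho(x)+sN$. The lower bound is an equality when $\rho(x)\le1$. Hence a single switch that raises the depth to a value at most $R$ lowers $\Phi$ by at least $1/2$, and by exactly 1 if it starts in a well.*

*(c) No profile of $U_t$ is adjacent to a profile of depth one outside $U_t$.*

**Proof:** (a) On $I_t$, every profile of $W_t$ agrees with $o_{t+1}$ in at most one place, and every profile of $W_{t+1}$ agrees with it in all four. Nonconsecutive centers are at distance at least 8.

(b) The lower bound is immediate from (6), and it is nonnegative. A well $W_{t'}$ contributes a positive term to (6) only if $d(o_t,o_{t'})\le2R+\Delta+2<D$. By Lemma 4 this forces $|t-t'|\le N$, so $V_{t'}\le V_t+sN$. This gives the upper bound. If $\rho(x)\le1$, the nearest well is unique by (a), and equality follows from $sN<1$. For the last claim, note that a well nearest to $x$ remains nearest after a switch that raises the depth.

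(c) By (a), a depth-one neighbor of a profile in $B_r$ lies in $B_{r-1}\cup B_r\cup B_{r+1}$. A profile in $B_{t-1}$ agrees with $o_t$ in at most two places of $I_{t-1}$, so its neighbors in $B_t$ belong to $U_t$. A profile in $B_t\cap U_t$ has the form $y\oplus i$ with $y\in W_t$ and $i\in I_{t-1}$. If $t<L$, its distance from $W_{t+1}$ is at least 3, so it has no neighbor in $B_{t+1}$. Its only neighbor that agrees with $o_t$ at $i$ is $y$, which has depth zero. $\square$

### 4.2 The Ratchet's Convergence Analysis

**Assumption 3** *$p\le\eta$, $\kappa\ge2^{-(1-\varepsilon)N}$, and $\beta\ge C_0\ln N$ for a sufficiently large $C_0=C_0(\varepsilon)$.*

This assumption is in force throughout the subsection. Since $R$ is linear in $N$ and $pe^\beta\ge\beta\kappa$, it gives
$$\eta^{1/4}\le(N\beta)^{-20},\qquad\zeta:=4\eta^{R/4}\le e^{-2\beta}N^{-3N},\qquad q\ge e^{-\beta}2^{-N}.\tag{7}$$

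Call a player *active* if it is awake and its trial action differs from its current action. Players are active independently with probability $q$. We discard the iterations with no active player. This does not change $\pi$, because their probability does not depend on the profile. Let $(X_n)$ be the resulting chain.

A step is *solo* if one player is active, and a *collision* otherwise. Before discarding, the probability that some player is active lies between $Nq/2$ and $Nq$. Therefore, in each step of $(X_n)$:

- a specified player is the only active one with probability at least $1/(2N)$;
- a specified pair is the active set with probability at least $q/(2N)$;
- at least $k\ge2$ players are active with probability at most $(Nq)^{k-1}$.

Let each active player draw an independent uniform number in $[0,1]$, and accept if this number is at most its acceptance probability. Call the step *hot* if one of these numbers is at most $\eta$. A player who sees a utility loss of at least $1/2$ can accept only in a hot step.

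Let $\xi_n$ be the number of active players if step $n$ is hot or a collision, and zero otherwise. The $\xi_n$ are independent and identically distributed. Put $M=\lceil16N^2\beta\rceil+1$ and $\Xi=\xi_1+\dots+\xi_M$.

An *excursion* starts at a center and ends at the first time $T\ge1$ at which the chain is at a center. It is *regular* if $T\le M$ and $\Xi<R$.

**Lemma 6** *An excursion is irregular with probability at most $\zeta$. A regular excursion from $o_t$ stays at depth less than $R$ and ends at some $o_{t'}$ with $|t-t'|\le MN$.*

**Proof:** We have $\Pr(\xi_n=1)\le\eta$ and $\Pr(\xi_n=k)\le(N\eta)^{k-1}$ for $k\ge2$. Hence $\mathbb E\,\eta^{-\xi_n/4}\le1+3N\sqrt\eta$. Markov's inequality and (7) give $\Pr(\Xi\ge R)\le3\eta^{R/4}$.

If $\Xi<R$, then Lemma 5(b) and induction show that step $n\le M$ raises the depth by at most $\xi_n$. So the depth stays below $R$. Each of these steps also switches fewer than $R$ players. The centers of wells nearest to successive profiles are thus within distance $3R+2<D$, and their indices differ by at most $N$. This proves the second assertion.

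Consider a step from a non-center of depth at most $R$. Call it helpful if it lowers the depth or moves from a well to that well's center. Declare steps from all other profiles helpful. By Lemma 5(b), each step is helpful with conditional probability at least $1/(4N)$.

Let $H$ count the helpful steps among steps $2,\dots,M$. If $\Xi<R$ and $T>M$, each of them lowers the depth, so $H<R$. Finally,
$$\Pr(H<R)\le2^R\,\mathbb E\,2^{-H}\le2^R\Big(1-\frac1{8N}\Big)^{M-1}\le e^{-N\beta}\le\eta^{R/4}.\qquad\square$$

Write the probability that an excursion from $o_t$ ends at $o_{t'}$ as $Q_0(t,t')+Q_1(t,t')$. Here $Q_0$ counts the excursions without collisions and $Q_1$ counts the others. Put
$$K=(4N)^4,\qquad w_t=e^{\beta V_t},\qquad v=qe^{-\beta s}.$$

**Lemma 7**

*(a) $w_tQ_0(t,t')=w_{t'}Q_0(t',t)$.*

*(b) For $t<L$, $Q_0(t+1,t)\ge e^{-\beta}/K$ and $Q_1(t,t+1)\ge v/K$.*

*(c) $\sum_{t'\ne t}Q_0(t,t')\le5Ne^{-\beta}$, and $Q_0(t,t')\le e^{-\beta}\sqrt\eta\,|t-t'|^{-4}$ when $|t-t'|\ge2$.*

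*(d) $Q_1(t,t')\le q\sqrt\eta\,|t-t'|^{-4}$ when $t'<t$.*

**Proof:** (a) Solo steps satisfy detailed balance with respect to $e^{\beta\Phi}$. Reverse each collision-free excursion and sum.

(b) By Lemma 5(b), the values of $\Phi$ along $z_{4t},\dots,z_{4t+4}$ are
$$V_t,\quad V_t,\quad V_t-1,\quad V_t-1-s,\quad V_t-s.$$
Traversing this segment backwards in four solo steps has probability at least $e^{-\beta}/K$.

For the forward bound, let $a_t$ and $b_t$ collide at $o_t$. Both have utility zero there, so each accepts with probability at least $1/2$. If both accept, the chain reaches $z_{4t+2}$, and two solo steps then lead to $o_{t+1}$. The total probability is at least $qe^{-\beta s}/(128N^3)\ge v/K$.

(c) From $W_t\setminus\{o_t\}$, a step returns to $o_t$ with probability at least $1/(4N)$. Hence
$$\mathbb E_{o_t}\big[\text{number of steps until the excursion ends or first leaves }W_t\big]\le5N.\tag{8}$$
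Each of these steps is a solo exit with probability at most $e^{-\beta}$. This gives the first bound.

Now take a regular collision-free excursion with $|t-t'|\ge2$. If it raised the depth only once, it would contain a path of depth one from $B_t$ to $B_{t'}$. Lemma 5(c), applied to $U_{\min\{t,t'\}+1}$, forbids this. So the depth is raised at least twice. The first increase needs a uniform number at most $e^{-\beta}$, and the second needs one at most $\eta$. A union bound over the two times and Lemma 6 give
$$Q_0(t,t')\le M^2e^{-\beta}\eta\,\mathbf 1\{|t-t'|\le MN\}+\zeta.$$
The second bound follows from (7) and $|t-t'|\le2^N$.

(d) We first show that an excursion with no hot step and exactly one collision, involving two players, cannot end at an earlier center. Until the collision the chain stays in $W_t$. Suppose that $i$ and $j$ collide at $x\in W_t$, and put $y=x\oplus i\oplus j$.

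We claim that $i$ rejects if $x\oplus i\notin W_t$. In that case $u^i(x)=1$ and $u^i(x\oplus i)=0$, which settles the unilateral version. For rule (2), it suffices to show that $u^i(y)=\max\{0,\Phi(y)-\Phi(x\oplus j)\}$ is at most $1/2$. There are two cases:

- If $y\in W_t$, then $\{x,y\}=\{o_t\oplus a_t,o_t\oplus b_t\}$ and $x\oplus j=o_t$. Thus $u^i(y)=0$.
- If $y\notin W_t$, then Lemma 5(a) shows that $y$ has positive depth and that its nearest wells have index within one of $t$. Thus $\Phi(y)\le V_t+s-1+sN$, whereas $\Phi(x\oplus j)\ge V_t-1$.

This proves the claim, and the same claim holds for $j$. The collision therefore leaves the chain in $W_t$, unless $x=o_t$ and $a_t,b_t$ both switch. In that case the chain is at $z_{4t+2}\in B_t\setminus U_t$ (we may assume $t\ge1$). The depth does not increase afterwards, so by Lemma 5(c) the chain cannot reach an earlier well.

Consequently, a regular excursion counted in (d) has, within its first $M$ steps, a step with at least three active players, or two collisions, or both a collision and a hot step (possibly the same step). Given its active set, a step is hot with probability at most $N\eta$. The three events have total probability at most
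$$M(Nq)^2+M^2(Nq)^2+M^2N^2q\eta\le3M^2N^2q\eta.$$
Hence $Q_1(t,t')\le3M^2N^2q\eta\,\mathbf 1\{|t-t'|\le MN\}+\zeta$, and (7) completes the proof. $\square$

Let $\nu$ be the stationary distribution of $Q=Q_0+Q_1$. We next use reversibility to build a coordinate in which the backward drift of $Q_0$ comes from the slope alone.

**Lemma 8** *$\sum_t\nu_t\,s(L-t)\le2^{-\varepsilon N/3}$.*

**Proof:** We seek numbers $g_0,\dots,g_{L-1}$ such that $h_t=g_t+\dots+g_{L-1}$, with $h_L=0$, satisfies
$$\Psi_r:=\sum_{t\le r<t'}w_{t'}Q_0(t',t)(h_t-h_{t'})=w_{r+1}e^{-\beta}\qquad(0\le r<L).\tag{9}$$
Divide equation $r$ by $w_{r+1}Q_0(r+1,r)$. The system becomes $g+Eg=b$, where $b_r=e^{-\beta}/Q_0(r+1,r)$ lies in $[1/K,K]$ by Lemma 7(b,c).

The nonnegative matrix $E$ collects the pairs with $t'-t=k\ge2$. In each row there are at most $k$ such pairs. Each involves $k$ entries of $g$ and has $w_{t'}\le w_{r+1}$. By Lemma 7(b,c), the row sums of $E$ are at most $K\sqrt\eta\sum_{k\ge2}k^{-2}\le K\sqrt\eta$. The Neumann series gives a solution with $\|g-b\|_\infty\le2K^2\sqrt\eta\le1/(2K)$. Hence
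$$\frac1{2K}\le g_r\le2K.\tag{10}$$

Set $\Psi_{-1}=0$. Subtracting consecutive equations in (9) and using Lemma 7(a), we obtain for $t<L$
$$\sum_{t'}Q_0(t,t')(h_{t'}-h_t)=\frac{\Psi_{t-1}-\Psi_t}{w_t}\le e^{-\beta}(1-e^{-\beta s}).$$
Lemma 7(c) gives $\sum_{t'}Q_0(t,t')(t'-t)^2\le Ke^{-\beta}$. Therefore
$$\sum_{t'}Q_0(t,t')(h_{t'}^2-h_t^2)\le2h_te^{-\beta}(1-e^{-\beta s})+4K^3e^{-\beta}.\tag{11}$$
This also holds for $t=L$, since $h_L=0$.

We turn to $Q_1$. Every forward jump decreases $h^2$, and a jump from $t$ to $t+1$ decreases it by at least $h_t/(2K)$. A backward jump of length $k$ increases it by at most $4Kkh_t+4K^2k^2$. By Lemma 7(b,d), for every $t$,
$$\sum_{t'}Q_1(t,t')(h_{t'}^2-h_t^2)\le-\frac{vh_t}{2K^2}+8q\sqrt\eta\,(Kh_t+K^2).\tag{12}$$

It remains to compare these terms. Let $\Gamma=2^{\varepsilon N/2}/N$. Assumption 3 gives $\kappa\ge\Gamma s$, so by convexity $pe^\beta=e^{\beta\kappa}-1\ge\Gamma(e^{\beta s}-1)$. Using also $1-e^{-\beta s}\ge s/2$ and $s\le\gamma/4$, we get
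$$e^{-\beta}(1-e^{-\beta s})\le\frac{2v}\Gamma,\qquad e^{-\beta}\le\frac{4v}{\Gamma s},\qquad q\sqrt\eta\le v\eta^{1/4}.$$
Adding (11) and (12) and using (7) yields, for large $N$,
$$\sum_{t'}Q(t,t')(h_{t'}^2-h_t^2)\le v\Big(-\frac{h_t}{4K^2}+\frac{16K^3}{\Gamma s}+1\Big).$$
The left side has mean zero under $\nu$. Since $L-t\le2Kh_t$ by (10),
$$\sum_t\nu_t\,s(L-t)\le8K^3\Big(\frac{16K^3}\Gamma+s\Big)\le2^{-\varepsilon N/3}.\qquad\square$$

**Proposition 9** *Under Assumption 3, the ratchet game satisfies $\mathbb E_\pi\Phi\le R+1\le\varepsilon\max\Phi$.*

**Proof:** From any profile, choose $t$ attaining the inner maximum in (6). Walk to $W_t$ along a shortest path, and then to $o_t$. The potential never decreases on this walk, which has at most $N+1$ steps. The chain follows it with probability at least $(4N)^{-N-1}$. Thus the expected time to reach a center is at most $(N+1)(4N)^{N+1}\le N^{2N}$ from every profile.

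Let $f=\max\{0,\Phi-R\}$. Then $f\le N$ everywhere and $f=s(L-t)$ on $W_t$. A regular excursion leaves $W_t$ only if $\Xi\ge1$, which has probability at most $2MN\eta$. Whether an excursion is regular is determined by the first $M$ steps. By (8), Lemma 6 and the Markov property at time $M$,
$$\mathbb E_{o_t}\sum_{n<T}f(X_n)\le5Ns(L-t)+2M^2N^2\eta+N(M+N^{2N})\zeta.$$
Insert this in (3) and use $\pi(o_t)\le\nu_t$. Lemma 8 and (7) give $\mathbb E_\pi f\le1$. Finally, $R+1\le\varepsilon\Delta$. $\square$

### 4.3 Frequent Revisions

For $p>\eta$ a small game suffices, in the spirit of the known counterexamples for constant $p$. Let $\theta=\varepsilon/4=5\gamma$. On $\{0,1\}^3$, let $\Phi(x)$ equal $1-\theta$ if $x$ has at most one 1, equal $0$ if it has two, and equal $\theta$ if it has three. Put
$$u^i(x)=\Phi(x)+(1-\theta)\,\mathbf 1\{x^{-i}=(1,1)\}\in[0,1].$$
The *triple game* consists of $\lfloor N/3\rfloor$ disjoint copies of this game, with zero utility for any remaining players. Its potential is the sum over the copies.

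**Proposition 10** *If $p>\eta$ and $\beta$ is large in terms of $\varepsilon$, the triple game satisfies $\mathbb E_\pi\Phi\le\varepsilon\max\Phi$.*

**Proof:** The copies evolve independently, so consider one of them, with no iterations discarded. Each utility equals 1 at $111$ and is at most $1-\theta$ elsewhere. The chain therefore leaves $111$ with probability at most $3e^{-\beta\theta}$.

It moves from $000$ to $111$ with probability at least $q^3/8$. It moves from a profile with one 1 to $000$, and from a profile with two 1s to $111$, with probability at least $q/8$. So the expected time to reach $111$ is at most $128/q^4$.

By (3), the other profiles have total stationary probability at most $6144\,e^{-\beta\theta}/p^4\le6144\,\eta\le\theta$. The expected potential of the copy is thus at most $2\theta\le\varepsilon(1-\theta)$. $\square$

**Theorem 11** *For every $\varepsilon\in(0,1/2)$ there are $c>0$ and $N_0$ with the following property. For every $N\ge N_0$ there are two $N$-player two-action potential games, with utilities in $[0,1]$, $\Phi\ge0$ and $\max\Phi\ge cN$, such that whenever*
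$$\tau\le\frac c{\ln N},\qquad 0<p<1,\qquad\tau\ln\big(1+pe^{1/\tau}\big)\ge2^{-(1-\varepsilon)N},$$
*P-SBLLL with revision probability $p$ satisfies $\mathbb E_\pi\Phi\le\varepsilon\max\Phi$ in at least one of them.*

**Proof:** Take the ratchet game and the triple game, neither of which depends on $\tau$ or $p$. Apply Proposition 9 if $p\le\eta$ and Proposition 10 otherwise. $\square$

## 5. Case Study

We apply the two theorems to the choice of a common revision probability $p$, first for many players and then for vanishing temperature.

### 5.1 Many Players

**Corollary 12** *Let $N\to\infty$ with $\tau\ln N\to0$ and $1/\tau=2^{o(N)}$, and fix $\varepsilon\in(0,1/2)$.*

*(a) If $p\le e^{-1/\tau}2^{-(1+\varepsilon)N}$, then $\pi(\alpha)/\mu(\alpha)\to1$ and $\mathbb E_\pi\Phi\ge\max\Phi-\tau N\ln2-o(1)$, uniformly over profiles and two-action potential games.*

*(b) If $p\ge e^{-1/\tau}2^{-(1-\varepsilon)N}$, then for all large $N$ some two-action potential game has $\Phi\ge0$, $\max\Phi=\Omega(N)$ and $\mathbb E_\pi\Phi\le\varepsilon\max\Phi$. In the same game BLLL attains $(1-o(1))\max\Phi$.*

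**Proof:** Here $\mu\propto e^{\beta\Phi}$, so $\tau\ln\mu\le\Phi-\max\Phi$. Every distribution on $\{0,1\}^N$ has entropy at most $N\ln2$. Averaging under $\mu$ therefore gives $\mathbb E_\mu\Phi\ge\max\Phi-\tau N\ln2$, which proves the claim about BLLL.

In (a), Theorem 3 gives $|\ln(\pi/\mu)|\le32N2^{-\varepsilon N}$, and we average the same inequality under $\pi$. In (b), $\kappa\ge\frac\tau2\,2^{-(1-\varepsilon)N}\ge2^{-(1-\varepsilon/2)N}$ for large $N$, so Theorem 11 applies with $\varepsilon/2$. $\square$

The expected time between iterations in which anyone wakes up is at least $1/(Np)$. To avoid case (b), this time must exceed $e^{1/\tau}2^{(1-\varepsilon)N}/N$, whereas BLLL wakes a player in every iteration.

### 5.2 Vanishing Temperature

A profile is *stochastically stable* if its stationary probability stays bounded away from zero as $\tau\to0$.

**Corollary 13** *Let $p=e^{-m/\tau}$.*

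*(a) If $m\ge1$, then in every potential game with utilities in $[0,1]$ satisfying Assumptions 1 and 2, the stochastically stable profiles are exactly the potential maximizers.*

*(b) If $N\ge N_0(\varepsilon)$ and $0<m\le1-2^{-(1-\varepsilon)N}$, then one of the games of Theorem 11 has $\mathbb E_\pi\Phi\le\varepsilon\max\Phi$ for all sufficiently small $\tau$.*

**Proof:** In (a), Theorem 3 gives $|\ln(\pi/\mu)|\le N|\mathcal A|\ln33$ for all small $\tau$. The probability $\mu(\alpha)$ stays bounded away from zero if $\alpha$ is a maximizer and tends to zero otherwise. In (b), $\kappa\ge1-m$. Use the ratchet game if $m\ge\gamma$ and the triple game otherwise. $\square$

## 6. Conclusion

The selection guarantee of P-SBLLL extends from separable utilities to all potential games when revisions are rare enough. Theorems 3 and 11 determine how rare they must be, with matching exponents in $1/\tau$ and in $N$. Each collision violates detailed balance slightly, and a game can add up these violations along a path of length nearly $2^N$. With many players, no common revision probability provides both the general guarantee and the intended gain in speed.

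The lower bound uses temperatures of order at most $1/\ln N$ and utilities that depend on the whole action profile. We have not determined the threshold at a fixed temperature, or for games in which each player interacts with a bounded number of others.
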